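# The exact price of homogeneous feedback in discrete-time optimal control: application to value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discrete-time system is homogeneous of degree one and its cost is homogeneous, an optimal feedback can be stored on a sphere and extended by dilation. We determine how much of this property survives at any other degree $\nu>0$. We consider undiscounted infinite-horizon problems whose stage cost is nonnegative and homogeneous of degree $\mu>0$, and whose optimal cost is finite and attained. A sublevel set of the optimal value function is shrunk by a dilation $\varepsilon<1$, and the largest cost of a homogeneous feedback on the shrunk set is compared with the level. With $\kappa=\varepsilon^\mu$, the infimum of the ratios that can be guaranteed for all problems is exactly $\kappa+\kappa^{1+\nu}+\kappa^{1+\nu+\nu^2}+\cdots$ when $\nu>1$, and is infinite when $\nu<1$. For $\nu>1$, continuous data and a positive definite stage cost, the optimal guarantee is delivered by a modified value iteration that runs on the sphere and converges at rate $1/\nu$. Finally, for $\nu>1$, switching among any fixed number of homogeneous feedback laws gives no uniform guarantee without shrinking.

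## I. Introduction

Dynamic programming produces optimal feedback laws for general nonlinear systems, but its computational burden grows quickly with the state dimension [2]. Scaling symmetries reduce this burden. When the dynamics is homogeneous of degree one and the stage cost is homogeneous, there is a homogeneous optimal feedback, which is described by a single input on each ray, see [3], [4] and, for general symmetry groups, [5].

Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [1] took this approach to systems of any degree $\nu>0$, using the homogeneity notion of [6]. For a cost of degree $\mu$, they obtain an exact reduction to a compact manifold when $\nu=1$ or $\mu=0$. In the other cases, they propose a value iteration (VI) scheme on the manifold that bounds the true iterates from both sides. These bounds separate as the iterations proceed. At iteration $i$, and at a state obtained from the manifold by a dilation $\varepsilon$, they differ by a factor of at least $\max\{\varepsilon,1/\varepsilon\}^{|\mu(\nu^i-1)|}$. It is therefore unclear whether a better algorithm, or a better manifold, could guarantee the performance of a feedback stored on that manifold.

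In this work, we answer this question for every $\nu>0$ and $\mu>0$, for undiscounted infinite-horizon problems with nonnegative stage cost and with a finite and attained optimal cost. Take the set of states whose optimal cost is at most a budget $b$, shrink it by a dilation $\varepsilon<1$, and let $\kappa=\varepsilon^\mu$. We call *price* the infimum of the constants $K$ such that, for every problem, some homogeneous feedback costs at most $Kb$ on the shrunk set. The price is $\kappa$ when $\nu=1$. We prove that it is infinite when $\nu<1$ and that, when $\nu>1$, it equals

$$\Psi(\kappa):=\kappa+\kappa^{1+\nu}+\kappa^{1+\nu+\nu^2}+\cdots. \tag{1}$$

The upper bound holds in any dimension and needs no continuity or convexity. The lower bounds hold already for continuous scalar systems, with a quadratic cost when $\mu=2$. They apply to every homogeneous feedback, however it is computed. For instance, with unit dilation weights and $\nu=\mu=2$, some homogeneous feedback always meets a given budget up to $81\%$ of the optimal radius in every direction, while $82\%$ cannot be guaranteed.

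We then turn the upper bound into an algorithm, for $\nu>1$, continuous data and a positive definite stage cost. It runs on the sphere, contracts at rate $1/\nu$, tolerates numerical errors and returns a forward invariant set. We also show, for $\nu>1$, that the form of the guarantee is forced. Covering a range of budgets of ratio $\Lambda$ with one feedback requires $\kappa$ of order $\Lambda^{-1/2}$. Moreover, the price diverges as $\kappa\to1$ even if the controller may switch freely among any fixed number of homogeneous feedback laws.

Homogeneous stabilizing feedback is known to exist for asymptotically controllable homogeneous systems in continuous time [7], and homogeneous switching laws may fail to attain the optimal decay rate of a switched linear system [8]. We are not aware of earlier bounds on the price for $\nu\neq1$. Two of our tools come from elsewhere. The function (9) below is modelled on the Amemiya formula for the Orlicz norm [9]. The convergence proof uses the metric of Thompson [10], as is done for concave recursive utilities in [11]. Bellman equations involving a power of the continuation value also appear in [12].

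Section II collects the notation. The price is computed in Section III, and the algorithm is the subject of Section IV. Section V deals with several budgets and several feedback laws, and Section VI lists open questions.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal D$ for the unit sphere of the state space. The sublevel set $\{x: W(x)\le b\}$ is abbreviated as $\{W\le b\}$. An infimum or minimum over the empty set is $\infty$.

Given $r\in\mathbb R^n_{>0}$ and $\varepsilon>0$, the dilation of $x\in\mathbb R^n$ is $\lambda^r(\varepsilon)x:=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n)$. The *ray* through $x\neq0$ is $\{\lambda^r(\varepsilon)x:\varepsilon>0\}$. It meets the unit sphere exactly once.

States will have weights $r$, inputs will have weights $q$, and the cost will have degree $\mu>0$. It is convenient to index dilations by their effect on the cost. For $\tau>0$, a state $x$ and an input $u$, we thus write

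$$\tau\diamond x:=\lambda^r(\tau^{1/\mu})x,\qquad \tau\diamond u:=\lambda^q(\tau^{1/\mu})u .$$

A real function $W$ of the state is *homogeneous* if $W(\tau\diamond x)=\tau W(x)$ for all $x$ and $\tau$. A feedback $h$ is *homogeneous* if $h(\tau\diamond x)=\tau\diamond h(x)$ for all $x$ and $\tau$. Such a feedback vanishes at the origin and is defined by choosing freely its value at one point of each ray. It need not be continuous.

## III. Main results

We first state the assumptions and define the price. We then bound the price from above with a new Bellman inequality, and from below with scalar examples.

### A. Homogeneous system and cost

Consider the system and the optimal value function

$$x^+=f(x,u),\qquad V(x):=\inf_{u_0,u_1,\dots}\ \sum_{k=0}^\infty \ell(x_k,u_k), \tag{2}$$

where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, the stage cost $\ell$ takes values in $[0,\infty]$, and $(x_k)$ is the solution starting at $x_0=x$.

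**Standing Assumption 1 (SA1).** There are $\nu>0$ and positive weights $r,q$ such that $f(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\lambda^r(\varepsilon^\nu)f(x,u)$ for all $x$, $u$ and $\varepsilon>0$. □

**Standing Assumption 2 (SA2).** We have $\ell(0,0)=0$, and there is $\mu>0$ such that $\ell(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\varepsilon^\mu\ell(x,u)$ for all $x$, $u$ and $\varepsilon>0$. □

**Standing Assumption 3 (SA3).** The infimum in (2) is finite and attained for every $x$. □

A pair $(f,\ell)$ satisfying SA1–SA3 is called a *problem of degrees* $(\nu,\mu)$. This is the infinite-horizon setting of [1] with $\mu>0$, except that [1] also requires SA3 for other horizons and for weighted costs. All our examples satisfy that stronger requirement, with zero terminal cost.

In the notation of Section II, SA1 and SA2 give $f(0,0)=0$ and

$$f(\tau\diamond x,\tau\diamond u)=\tau^\nu\diamond f(x,u),\qquad \ell(\tau\diamond x,\tau\diamond u)=\tau\,\ell(x,u). \tag{3}$$

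We call $u$ an *optimal input at* $x$ if $V(x)=\ell(x,u)+V(f(x,u))$. One exists by SA3.

We denote by $J_h(x)$ the cost of the closed-loop solution from $x$ under a feedback $h$. For a finite set $H$ of homogeneous feedback laws, $V_H(x)$ is the infimum in (2) under the constraint $u_k\in\{h(x_k):h\in H\}$ for all $k$. Thus $V_H$ is the cost of the best switching among these laws, and $V_{\{h\}}=J_h$.

**Lemma 1.** If $V(x)=0$, then $V(\tau\diamond x)=0$ for all $\tau>0$. If $\nu\ge1$ and $\tau\in(0,1]$, then $V(\tau\diamond x)\le\tau V(x)$ and $V_H(\tau\diamond x)\le\tau V_H(x)$ for all $x$. □

**Proof:** We use the scaling of [1, Lemmas 1 and 2]. By (3), if $(x_k,u_k)$ solves (2), then so does $(\tau^{\nu^k}\diamond x_k,\tau^{\nu^k}\diamond u_k)$, and the stage cost at time $k$ is multiplied by $\tau^{\nu^k}$. This transformation preserves the constraint that defines $V_H$. The first claim follows by applying it to an optimal solution, and the second from $\tau^{\nu^k}\le\tau$. ■

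### B. Price of homogeneous feedback

**Definition 1.** Fix $(\nu,\mu)$, an integer $m\geq1$ and $\kappa\in(0,1]$. The *price* $P_m(\kappa)$ is the infimum of the numbers $K>0$ with the following property. For every problem of degrees $(\nu,\mu)$, with any dimensions and weights, and every $b>0$, there is a set $H$ of at most $m$ homogeneous feedback laws such that

$$V(x)\le b\quad\Longrightarrow\quad V_H(\kappa\diamond x)\le Kb. \tag{4}$$

We write $P:=P_1$. □

Dividing $\ell$ by $b$ reduces any budget to $b=1$. For $\nu\ge1$, the function $P_m$ is nondecreasing by Lemma 1.

When $\nu\geq1$, rescaling an optimal input sequence gives a cost of at most $\kappa b$ from $\kappa\diamond x$. The difficulty with feedback is that solutions can reach the same ray at different radii and with different remaining budgets. A homogeneous feedback must serve all of them with one input, up to scaling.

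### C. A homogeneous Bellman inequality

In this subsection, $\nu>1$ and $\kappa\in(0,1)$ are fixed. The usual Bellman operator does not preserve homogeneity, because $\ell$ scales as $\tau$ whereas $W\circ f$ scales as $\tau^\nu$. We therefore replace the sum of these two terms with

$$G(l,w):=\max\big\{l,\ (1-\kappa)\,l+\kappa^{1-1/\nu}w^{1/\nu}\big\},\qquad l,w\ge0. \tag{5}$$

The function $G$ is nondecreasing in each argument. For $\tau>0$ and $\beta\ge1$, it satisfies

$$G(\tau l,\tau^\nu w)=\tau G(l,w),\qquad G(l,\beta w)\le\beta^{1/\nu}G(l,w). \tag{6}$$

We compare $G$ with addition through the functions

$$\chi(v):=\max\{v,\ \kappa+(1-\kappa)v\},\qquad \varphi(w):=\sum_{k=0}^\infty\kappa^{\frac{\nu^k-1}{\nu-1}}\,w^{\nu^k},$$

defined for $v\ge0$ and $w\in[0,1]$. We have $\chi(1)=1$. The function $\varphi$ is increasing and convex, and

$$\varphi(w)=w+\varphi(\kappa w^\nu),\qquad \varphi(\kappa)=\Psi(\kappa),\qquad \varphi(w)\le\frac{w}{1-\kappa}. \tag{7}$$

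**Lemma 2.** The following holds for all $l,v,w,w'\ge0$.

(i) $G(l,\chi(v))\le\chi(l+v)$.

(ii) If $G(l,w')\le w\le\kappa$, then $w'\le w$ and $l+\varphi(w')\le\varphi(w)$. □

**Proof:** *Item (i).* Since $\chi(v)\ge\kappa$, we have $\kappa^{1-1/\nu}\chi(v)^{1/\nu}\le\chi(v)$. Both slopes of $\chi$ are at least $1-\kappa$, so $(1-\kappa)l+\chi(v)\le\chi(l+v)$. Finally, $l\le\chi(l+v)$.

*Item (ii).* The hypothesis gives $l\le w$ and $w'\le p(l)$, where

$$p(s):=\kappa^{1-\nu}\big(w-(1-\kappa)s\big)^\nu,\qquad s\in[0,w].$$

The function $p$ is convex and nonincreasing, and $p(0)=w(w/\kappa)^{\nu-1}\le w$. Hence $w'\le w$.

The function $s\mapsto s+\varphi(p(s))$ is convex on $[0,w]$. At $s=0$, it is at most $\varphi(w)$. At $s=w$, it equals $w+\varphi(\kappa w^\nu)=\varphi(w)$ by (7). Its value at $s=l$ is thus at most $\varphi(w)$, and the claim follows since $\varphi$ is increasing. ■

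**Lemma 3.** Suppose that $U:\mathbb R^{n_x}\to[0,\infty)$ and a feedback $h$ satisfy

$$G\big(\ell(x,h(x)),\,U(f(x,h(x)))\big)\le U(x) \tag{8}$$

for all $x$. If $U(x)\le\kappa$, then $U$ is nonincreasing along the closed-loop solution from $x$, and $J_h(x)\le\varphi(U(x))$. □

**Proof:** By induction and Lemma 2(ii), $U(x_{k+1})\le U(x_k)\le\kappa$ and $\ell(x_k,h(x_k))\le\varphi(U(x_k))-\varphi(U(x_{k+1}))$ for all $k$. We sum over $k$ and use $\varphi\ge0$. ■

When $U$ and $h$ are homogeneous, both sides of (8) scale in the same way by (3) and (6), and both vanish at the origin. It then suffices to check (8) at one point of each ray.

**Proposition 1.** Let $\nu>1$, $0<\tau<\kappa<1$ and $b>0$. There is a homogeneous feedback $h$ such that, whenever $V(x)\le b$,

$$J_h(\tau\diamond x)\le b\,\varphi\big(\kappa\,\chi(V(x)/b)\big)\le\Psi(\kappa)\,b. \qquad\square$$

**Proof:** Take $b=1$, let $\beta:=\kappa/\tau>1$ and define

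$$W(x):=\inf_{s>0}\frac{\chi(V(s\diamond x))}{s}. \tag{9}$$

This function is homogeneous and $W\le\chi\circ V$. The quotient in (9) is at least $\kappa$ for $s\le1$, and at least $V(x)$ for $s\ge1$ by Lemma 1. Hence $W(x)=0$ implies $V(x)=0$. Conversely, if $V(x)=0$, the quotient equals $\kappa/s$ by Lemma 1, so $W(x)=0$.

On each ray where $W$ is positive, (9) allows us to choose a point $z$ with

$$\chi(V(z))\le\beta^{1-1/\nu}W(z).$$

On each other ray, choose any point $z$. In both cases, let $h(z)$ be an optimal input at $z$, and extend $h$ by homogeneity.

We check (8) at $z$ for $U:=\beta W$. Write $l:=\ell(z,h(z))$ and $z^+:=f(z,h(z))$. If $W(z)=0$, then $l=V(z^+)=0$, so $W(z^+)=0$ and (8) holds. Otherwise, (6) and Lemma 2(i) give

$$G(l,U(z^+))\le\beta^{1/\nu}G\big(l,\chi(V(z^+))\big)\le\beta^{1/\nu}\chi(V(z))\le U(z).$$

Thus (8) holds everywhere. If $V(x)\le1$, then $U(\tau\diamond x)=\kappa W(x)\le\kappa\chi(V(x))\le\kappa$, and Lemma 3 concludes the proof. ■

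**Remark 1.** This feedback is built in the spirit of [1]: the original problem is solved at one point of each ray and the input is rescaled. Formula (9) tells us which point to use. Section IV shows how to proceed without knowing $V$. □

### D. Worst-case scalar problems

Let $n_x=n_u=1$ and $r=q=1$. Given $\eta>0$ and a continuous nonincreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes on some interval $[M,\infty)$, define

$$f(x,u):=|x|^\nu\rho\big(|u/x|^\mu\big)^{1/\mu},\qquad \ell(x,u):=\eta|x|^\mu+|u|^\mu, \tag{10}$$

with $f(0,u):=0$. These functions are continuous and satisfy SA1 and SA2. In the variables $t=|x|^\mu$ and $c=|u/x|^\mu$, the problem reads

$$t^+=\rho(c)\,t^\nu,\qquad \ell=(\eta+c)\,t.$$

Inputs with $c>M$ bring no benefit, and $c=M$ leads to the origin in one step. The total cost is lower semicontinuous in $(c_k)$ on the compact space $[0,M]^{\mathbb N}$, so SA3 holds. This argument is valid for any horizon and any positive weights on the stage costs.

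Solutions from $x>0$ remain nonnegative. Along them, a homogeneous feedback uses a constant value of $c$.

**Proposition 2.** Let $K>0$. Suppose that either (i) $\nu>1$, $\kappa\in(0,1)$ and $K<\Psi(\kappa)$, or (ii) $\nu<1$ and $\kappa\in(0,1]$. Then there are a problem (10) and a budget $b>0$ such that $V(1)\le b$ and $J_h(\kappa\diamond1)>Kb$ for every homogeneous feedback $h$. □

**Proof:** *Case (i).* As $\Psi$ is continuous, there is $\sigma\in(0,1)$ with $\sigma\Psi(\sigma\kappa)>K$. Let $C:=1+K/\kappa$. Take $\rho$ equal to $\kappa^{1-\nu}$ on $[0,\sigma]$, to $\sigma\kappa$ on $[1,C]$, to $0$ on $[C+1,\infty)$, and affine in between.

From $t_0=1$, apply $c=1$ once and $c=0$ afterwards. Then $t_k=\kappa\sigma^{\nu^{k-1}}$ for $k\ge1$. This sequence is summable and does not depend on $\eta$, and

$$V(1)\le b:=1+\eta\sum_{k\geq0} t_k .$$

Now start from $t_0=\kappa$ with a constant $c$.

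- If $c\le\sigma$, then $t_k=\kappa$ for all $k$, and the cost is infinite.
- If $\sigma<c\le C$, then $t_0\ge\sigma\kappa$ and $t_{k+1}\ge\sigma\kappa\,t_k^\nu$, so the cost is at least $\sigma\Psi(\sigma\kappa)$.
- If $c>C$, the first stage alone costs at least $C\kappa$.

The last two bounds exceed $K$ and do not depend on $\eta$. They therefore exceed $Kb$ when $\eta$ is small.

*Case (ii).* Let $\eta:=1$ and $C>\max\{2,3K/\kappa\}$. Take $\rho$ equal to $1/C$ on $[0,C]$, to $0$ on $[C+1,\infty)$, and affine in between. Applying $c=0$ and then $c=C+1$ gives $V(1)\le1+(C+2)/C\le3=:b$.

Start from $t_0=\kappa$ with a constant $c$. If $c\le C$, then $t_k\to C^{-1/(1-\nu)}>0$ and the cost is infinite. If $c>C$, the first stage costs at least $C\kappa>Kb$. ■

### E. Exact value of the price

**Theorem 1.** For any $\mu>0$ and $\kappa\in(0,1)$,

$$P(\kappa)=\begin{cases}\infty,&0<\nu<1,\\ \kappa,&\nu=1,\\ \Psi(\kappa),&\nu>1.\end{cases}$$

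Moreover, $P(1)=\infty$ whenever $\nu\neq1$. □

**Proof:** The case $\nu<1$, including $\kappa=1$, is Proposition 2(ii).

The case $\nu=1$ is known [3], [1, Corollary 1]. Indeed, $V$ is then homogeneous. Extending optimal inputs from $\mathcal D$ gives a homogeneous $h$ whose value is an optimal input at every state. Summing along solutions yields $J_h=V$, so that $J_h(\kappa\diamond x)=\kappa V(x)$, and no feedback does better.

Let $\nu>1$. Proposition 2(i) gives $P(\kappa)\ge\Psi(\kappa)$. Proposition 1 gives $P(\kappa)\le\Psi(\kappa')$ for every $\kappa'\in(\kappa,1)$, and we let $\kappa'\to\kappa$. Finally, $P(1)=\infty$ because $P$ is nondecreasing and $\Psi(\kappa)\to\infty$ as $\kappa\to1$. ■

The next corollary treats the case where the budget may not be exceeded.

**Corollary 1.** Let $\nu>1$. The equation $\Psi(\kappa_\star)=1$ has a unique solution, and $\kappa_\star\in(1/2,1)$. If $\kappa\in(0,\kappa_\star)$, then for every problem and every $b>0$, some homogeneous feedback costs at most $b$ on $\kappa\diamond\{V\le b\}$. If $\kappa\in(\kappa_\star,1)$, this fails for some problem (10) and some $b$. □

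**Proof:** The function $\Psi$ increases continuously from $0$ to $\infty$ on $(0,1)$, and $\Psi(1/2)<\sum_{k\ge1}2^{-k}=1$. The claims follow from Propositions 1 and 2. ■

For unit weights and $\mu=2$, the fraction of the optimal radius that can be guaranteed is $\sqrt{\kappa_\star}$. Rounded values are given below.

| $\nu$ | $\nu\downarrow1$ | $2$ | $3$ | $\nu\to\infty$ |
|---|---|---|---|---|
| $\kappa_\star$ | $1/2$ | $0.659$ | $0.719$ | $1$ |
| $\sqrt{\kappa_\star}$ | $0.707$ | $0.812$ | $0.848$ | $1$ |

The price is discontinuous in the degree. It tends to $\kappa/(1-\kappa)$ as $\nu\downarrow1$, whereas it equals $\kappa$ at $\nu=1$. In the worst case, the exact reduction at degree one is thus not recovered as a limit from either side.

## IV. Homogeneous VI scheme

We now compute a feedback with the optimal guarantee by working on $\mathcal D$ only. In this section, $\nu>1$, $\kappa\in(0,1)$, and the cost has been divided by the budget so that $b=1$. We also assume the following.

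**Assumption 1.** The functions $f$ and $\ell$ are finite and continuous, and $\ell(x,u)>0$ for $(x,u)\neq(0,0)$. □

### A. Algorithm

Let $\mathcal W$ be the set of continuous homogeneous functions that are positive outside the origin. Its elements are determined by their values on $\mathcal D$, and it is complete for the metric

$$d(W,W'):=\max_{x\in\mathcal D}|\ln W(x)-\ln W'(x)|.$$

Starting from any $W_0\in\mathcal W$, we iterate $W_{i+1}:=TW_i$, where

$$TW(x):=\min_u\ G\big(\ell(x,u),\,W(f(x,u))\big). \tag{11}$$

By (3) and (6), $TW$ is homogeneous when $W$ is. Hence (11) is solved for $x\in\mathcal D$ only, and the extension to other states introduces no error. A *greedy feedback* for $W$ is obtained by selecting a minimizer in (11) at each $x\in\mathcal D$ and extending by homogeneity.

### B. Guarantees

**Theorem 2.** Let $\nu>1$ and let Assumption 1 hold.

(i) The operator $T$ maps $\mathcal W$ into itself and has a unique fixed point $W^\star\in\mathcal W$. For all $i$, $d(W_i,W^\star)\le\nu^{-i}d(W_0,W^\star)$.

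(ii) Suppose that $W\in\mathcal W$, a homogeneous feedback $h$ and $\beta\ge1$ satisfy, for all $x\in\mathcal D$,

$$W(x)\le\beta\,TW(x),\qquad G\big(\ell(x,h(x)),W(f(x,h(x)))\big)\le\beta\,W(x). \tag{12}$$

Let $\gamma:=\beta^{\nu/(\nu-1)}$ and $\Omega:=\{W\le\kappa/\gamma\}$. Then

$$(\kappa\gamma^{-2})\diamond\{V\le1\}\ \subseteq\ \Omega\ \subseteq\ \{J_h\le\Psi(\kappa)\}. \tag{13}$$

Under $h$, the origin is asymptotically stable, and $\Omega$ is a compact forward invariant subset of its basin of attraction. □

**Proof:** *Item (i).* By Assumption 1 and homogeneity, the sublevel sets of $\ell$ are compact. Since $G(l,w)\ge l$, comparison with $u=0$ shows that the minimization in (11) can be restricted to one compact set of inputs for all $x\in\mathcal D$. The minimum is therefore attained, positive and continuous on $\mathcal D$, so $TW\in\mathcal W$.

If $W\le\alpha W'$ with $\alpha\ge1$, then $TW\le\alpha^{1/\nu}TW'$ by (6). Thus $d(TW,TW')\le d(W,W')/\nu$, and the contraction principle applies.

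*Item (ii).* The function $x\mapsto\min_u\ell(x,u)$ belongs to $\mathcal W$ and is at most $V$. Hence $W\le\alpha\,\chi\circ V$ for some $\alpha\ge1$. Evaluate (11) at an optimal input. The first inequality in (12), extended by homogeneity, together with (6) and Lemma 2(i), gives

$$W\le\beta\,TW\le\beta\alpha^{1/\nu}\,\chi\circ V.$$

The iterates of $\alpha\mapsto\beta\alpha^{1/\nu}$ converge to $\gamma$, so $W\le\gamma\,\chi\circ V$. If $V(x)\le1$, then $W((\kappa\gamma^{-2})\diamond x)\le\kappa/\gamma$. This is the first inclusion in (13).

Since $\beta\gamma^{1/\nu}=\gamma$, the second inequality in (12) and (6) show that $U:=\gamma W$ satisfies (8). Lemma 3 gives the second inclusion, and shows that $W$ is nonincreasing along solutions that start in $\Omega$. As $W\in\mathcal W$, the set $\Omega$ is a compact forward invariant neighborhood of the origin, and the origin is stable. Along these solutions the cost is finite, so $\ell(x_k,h(x_k))\to0$ and $x_k\to0$. ■

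For $W^\star$ and any of its greedy feedback laws, (12) holds with $\beta=1$. This gives (4) with $K=\Psi(\kappa)$. No homogeneous feedback design has a better uniform guarantee under Assumption 1, because the problems (10) satisfy this assumption. With $\kappa=\kappa_\star$, we also obtain the two-sided estimate

$$\{W^\star\le\kappa_\star\}\subseteq\{V\le1\}\subseteq\{W^\star\le1\}.$$

**Remark 2.** If the algorithm is stopped at iteration $i$, then $W_i$ and its greedy feedback satisfy (12) with $\ln\beta=d(W_i,W_{i+1})\le\nu^{-i}d(W_0,W_1)$. Condition (12) does not depend on how $W$ and $h$ were obtained. It therefore also covers interpolation errors on $\mathcal D$ and inexact minimization. □

## V. Several budgets and several feedback laws

The guarantee of Section III refers to one budget and requires $\kappa<1$. We show that the first restriction cannot be lifted, and that gain scheduling does not lift the second.

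### A. Several budgets

**Proposition 3.** Let $\nu>1$, $\Lambda\ge1$ and $\tau>0$. Consider the following property: for every problem and every $b>0$, there is a homogeneous feedback $h$ such that

$$V(x)\le b'\ \Longrightarrow\ J_h(\tau\diamond x)\le b'\qquad\text{for all } b'\in[b/\Lambda,b]. \tag{14}$$

It holds if $\tau<1/(1+\sqrt\Lambda)$, and it fails if $\tau>1/\sqrt\Lambda$. □

**Proof:** For the first claim, take $b=1$ and $\kappa:=1/(1+\sqrt\Lambda)$, so that $\kappa^2/(1-\kappa)^2=1/\Lambda\le b'$. For $V(x)\le b'\le1$, Proposition 1 and (7) give

$$J_h(\tau\diamond x)\le\frac{\kappa^2}{1-\kappa}+\kappa b'\le b'.$$

For the second claim, choose $\sigma\in(0,1)$ with $\sigma^2\tau^2>1/\Lambda$. In (10), take $\rho$ equal to $\tau^{1-\nu}$ on $[0,\sigma]$, to $0$ on $[1,\infty)$, and affine in between. Then $V(1)\le b:=1+\eta$. A constant $c\le\sigma$ has infinite cost from $t=\tau$, so (14) with $b'=b$ forces $c>\sigma$.

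Now let $x:=(\sigma\tau)\diamond1$. The zero input gives $V(x)\le\eta\tau\sum_{k\ge0}\sigma^{\nu^k}$, whereas $c>\sigma$ gives $J_h(\tau\diamond x)\ge\sigma^2\tau^2$. For small $\eta$, this contradicts (14) with $b'=b/\Lambda$. ■

The critical dilation is thus asymptotic to $\Lambda^{-1/2}$ as $\Lambda\to\infty$. In particular, there is no $\tau>0$ for which $J_h(\tau\diamond x)\le V(x)$ can be guaranteed on the whole state space.

### B. Several feedback laws

In the example of Proposition 2(i), two homogeneous laws suffice to meet the budget from $x=1$. One might hope that a few laws always allow $\kappa=1$. The next theorem excludes this, even when the switching is chosen optimally with full knowledge of the state.

**Theorem 3.** Let $\nu>1$, $\bar\nu:=\max\{\nu,2\}$, and let $m,N\geq1$ be integers. If $\kappa\in(0,1)$ satisfies $\ln(1/\kappa)\le\bar\nu^{-(2m+4)^N}$, then

$$P_m(\kappa)\ge\frac{N}{4m(m+1)}.$$

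In particular, $P_m(\kappa)\to\infty$ as $\kappa\to1$, and $P_m(1)=\infty$. These bounds remain true if Definition 1 is restricted to problems with $n_x=2$, $n_u=1$ and continuous $f$ and $\ell$. □

**Proof:** Fix $K$ with $0<K<N/(4m(m+1))$. The idea is to offer $m+1$ inputs on one ray, each suited to a different radius. One of them must be discarded, and we arrange for the resulting losses to accumulate. We first work with discontinuous data.

*Step 1: a problem containing every finite choice.* Let $r=(1,1)$ and $q=1$. Partition the unit circle into arcs $\mathcal A_1,\mathcal A_2,\dots$ of positive length. Let $\mathcal X_i$ consist of the origin and the rays through $\mathcal A_1,\dots,\mathcal A_i$, with $\mathcal X_0=\{0\}$. The nonempty finite lists

$$\big((c_0,y_0),\dots,(c_p,y_p)\big),\qquad c_j\ge0,\quad y_j\in\mathcal X_{i-1},$$

form a set with the cardinality of the continuum. Fix a bijection between this set and $\mathcal A_i$.

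If $z\in\mathcal A_i$ carries the list above, set $f(z,j):=y_j$ and $\ell(z,j):=c_j$ for $j=0,\dots,p$. For all other inputs at $z$, set $f:=0$ and $\ell:=\infty$. Extend by (3), with $f(0,u):=0$ and $\ell(0,u):=0$.

Every finite-cost solution from $\mathcal X_i$ reaches the origin within $i$ steps, with finitely many choices on the way. Hence SA1–SA3 hold. Moreover, every nonempty finite list of pairs in $[0,\infty)\times\mathbb R^2$ is carried by some $z$.

Suppose, for a contradiction, that a set $H$ of at most $m$ homogeneous laws satisfies (4) with $b=1$. Let $F(x,s):=V_H(e^s\diamond x)$, which is nondecreasing in $s$ by Lemma 1. For $z\in\mathcal D$, let $S(z)$ be the set of indices of its list that belong to $\{h(z):h\in H\}$. This set has at most $m$ elements, and

$$F(z,s)=\min_{j\in S(z)}\big[e^sc_j+F(y_j,\nu s)\big]\qquad\text{for all } s\in\mathbb R. \tag{15}$$

*Step 2: a bounded potential.* Let $\Delta:=\ln(1/\kappa)$. A *window* is an interval $I=[a,A]\subseteq[\Delta,1]$, and its *ratio* is $A/a$. For $v\in(0,1]$, define

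$$g_I(v):=\sup\{F(x,-A)\ :\ V(x)\le v,\ F(x,a)>K\}.$$

The set on the right is nonempty. Indeed, let $z_0$ carry the single pair $(v,0)$, and let $z_{k+1}$ carry the single pair $(0,z_k)$. Then $V(z_k)=v$ and $F(z_k,a)\ge ve^{\nu^ka}$, which exceeds $K$ for large $k$.

Since $A\ge\Delta$, (4) gives $0\le g_I(v)\le K$. Also, $g_I(v)$ does not decrease when $v$ increases or when $I$ is replaced with a subinterval. Let $\delta:=1/(m+1)$ and $v_j:=(j+1)\delta$ for $j=0,\dots,m$, and define

$$\Gamma(I):=\sum_{j=0}^{m-1}g_I(v_j)\in[0,mK].$$

*Step 3: increasing the potential.* Let $I=[a,A]$ be a window of ratio $Q^{m+2}$, where $Q\ge\max\{\nu,4\}$. We claim that some window $I'\subseteq I$ of ratio $Q-2$ satisfies $\Gamma(I')\ge\Gamma(I)+\delta/4$.

For $i=1,\dots,m$, choose a state $\xi_i$ such that

$$V(\xi_i)\le v_{i-1},\qquad F(\xi_i,a)>K,\qquad F(\xi_i,-A)\ge g_I(v_{i-1})-\delta/10,$$

and set $c_i:=\delta$. Also set $\xi_0:=\xi_1$ and $c_0:=0$. Let $a_i:=aQ^{m-i}$, and let $z$ carry the pairs $(c_i,\,e^{\nu a_i}\diamond\xi_i)$ for $i=0,\dots,m$. Then (15) becomes

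$$F(z,s)=\min_{i\in S(z)}\big[e^sc_i+F(\xi_i,\nu(s+a_i))\big]. \tag{16}$$

Some index $j\in\{0,\dots,m\}$ does not belong to $S(z)$. Define

$$x:=e^{-a_j}\diamond z,\qquad I':=[a_j,\,(Q-2)a_j]\subseteq I.$$

From $x$, the rescaled input $j$ leads to $\xi_j$ at a cost of at most $c_j$, so $V(x)\le v_j$. Every term of (16) exceeds $K$ at $s=0$, so $F(x,a_j)=F(z,0)>K$. Thus $x$ is admissible in the definition of $g_{I'}(v_j)$. With $s:=-(Q-1)a_j$, we obtain

$$F(z,s)=F(x,-(Q-2)a_j)\le g_{I'}(v_j)\le K.$$

For $i<j$, we have $s+a_i\ge a_j\geq a$, so the corresponding term of (16) exceeds $K$. The minimum is therefore attained at some $i>j$, and in particular $j\le m-1$. We have $\nu s\ge-\nu Q^{m+1}a\ge-A$, and hence $s\ge-1$. Since $i-1\ge j$,

$$g_{I'}(v_j)\ge F(z,s)\ge\frac\delta e+F(\xi_i,-A)\ge g_I(v_j)+\frac\delta e-\frac\delta{10}\ge g_I(v_j)+\frac\delta4 .$$

The other terms of $\Gamma$ do not decrease, which proves the claim.

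*Step 4: iteration.* Since $Q-2\ge\sqrt Q$ for $Q\ge4$, Step 3 turns a ratio $R$ into a ratio of at least $R^{1/(2m+4)}$. The window $[\Delta,1]$ has ratio at least $\bar\nu^{(2m+4)^N}$. Step 3 can thus be applied $N$ times, with $Q\ge\bar\nu^2$ each time. This gives $N\delta/4\le mK$, contrary to the choice of $K$. Hence every set $H$ of at most $m$ laws admits a state $x$ with

$$V(x)\le1,\qquad V_H(\kappa\diamond x)>K. \tag{17}$$

*Step 5: continuous data.* The possible selections $(S(z))_{z\in\mathcal D}$ form a product of finite sets, which is compact. For fixed $x$, the value $V_H(\kappa\diamond x)$ depends on finitely many coordinates of this product, so (17) defines an open subset. These subsets cover the product by Step 4. There is therefore a finite set $\mathcal Y\subseteq\{V\le1\}$ such that every selection satisfies (17) for some $x\in\mathcal Y$.

Keep the finitely many points $z\in\mathcal D$ whose rays are visited by finite-cost solutions from $\mathcal Y$. Let $t_{\min}>0$ be the least value of $|y|^\mu$ over the nonzero states $y$ visited by finite-cost solutions from $\kappa\diamond\mathcal Y$. Choose $C>K/t_{\min}$ larger than all the costs $c_j$ in the retained lists.

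In $\mathcal D\times\mathbb R$, surround the retained pairs $(z,j)$ with disjoint closed discs, each so small that it meets no other retained line $\{z'\}\times\mathbb R$. Redefine the data on $\mathcal D\times\mathbb R$ as continuous functions such that:

- $f$ has compact support and equals $y_j$ on the disc around $(z,j)$;
- $\ell$ equals $c_j$ at $(z,j)$, lies in $[c_j,C]$ on that disc, and equals $C$ outside the discs.

Extend them by (3), with zero values at $x=0$. The extensions are continuous because $f$ and $\ell$ are bounded on $\mathcal D\times\mathbb R$. Large inputs lead to the origin, and SA3 follows by compactness as for (10).

The retained inputs are unchanged, so $V\le1$ on $\mathcal Y$. Any $m$ homogeneous laws for the new problem select at most $m$ discs on each retained ray. A solution from $\kappa\diamond\mathcal Y$ that uses an input outside the discs before reaching the origin pays at least $Ct_{\min}>K$. Any other solution visits the same states as a solution of the old problem under this selection, at no smaller cost. Thus (17) still holds for some $x\in\mathcal Y$.

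We conclude that $P_m(\kappa)\geq N/(4m(m+1))$. The statements for $\kappa\to1$ and $\kappa=1$ follow because $N$ is arbitrary and $P_m$ is nondecreasing. ■

## VI. Concluding remarks

We have determined the worst-case performance of homogeneous feedback on shrunk sublevel sets, for every system degree and every positive cost degree. Below degree one, no uniform guarantee exists. Above degree one, the best constant is the series (1). For continuous data and a positive definite stage cost, it is achieved by the fixed point of a contraction on the sphere.

Two questions remain open. First, for $\nu>1$ and fixed $m\ge2$, Theorems 1 and 3 only place the growth of $P_m(\kappa)$ as $\kappa\to1$ between the orders $\ln\ln\frac1{1-\kappa}$ and $\ln\frac1{1-\kappa}$. Second, our worst-case systems are continuous but not polynomial, and we do not know whether the price is smaller for polynomial systems with quadratic costs.
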